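# A SHORT PROOF OF THE CLOAKFL CONVERGENCE BOUND VIA CLIENT-WISE CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In proxy model distribution, each client of a federated system trains from its own perturbed copy of the global model. The main theorem of the CloakFL paper gives this scheme an explicit $\mathcal O(1/T)$ error bound on smooth, strongly convex objectives. Its proof imports a one-step lemma for FedAvg, whose derivation is a long comparison of local and global function values. We show that this comparison can be skipped. Each client's gradient step is a contraction, and the average of these steps fixes the global minimizer, so a single application of Jensen's inequality replaces the lemma. The resulting proof is self-contained and recovers the theorem with the same assumptions and step sizes and with smaller constants.

## 1 INTRODUCTION

Federated averaging (FedAvg) (McMahan et al., 2017) alternates local stochastic gradient descent (SGD) with averaging at a server. CloakFL (Anonymous, 2027) hides the averaged model by adding a different perturbation to each client's copy. Theorem 3.1 of that paper shows that the $\mathcal O(1/T)$ rate of FedAvg survives if the perturbations have an unbiased average and shrink with the step size.

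The proof given there relies on Li et al. (2020) for a one-step lemma, a variance bound, and a final induction. Most of the work lies in the one-step lemma. It expands the squared distance to the minimizer and converts gradients into function values, which must then be moved from the local models to their average.

We avoid this expansion. Let $w^\star$ minimize the average of the local objectives $F_i$, and let $P_i(x)=x-\eta\nabla F_i(x)$. An individual $P_i$ need not fix $w^\star$, but $\frac1N\sum_iP_i(w^\star)=w^\star$. Moreover, for small $\eta$, each $P_i$ contracts distances by the factor $1-\eta\mu$, where $\mu$ is the strong convexity constant. Hence any local models $x_1,\dots,x_N$ satisfy

$$
\Big\|\frac1N\sum_iP_i(x_i)-w^\star\Big\|^2
\le\frac1N\sum_i\|P_i(x_i)-P_i(w^\star)\|^2
\le\frac{(1-\eta\mu)^2}{N}\sum_i\|x_i-w^\star\|^2. \tag{1}
$$

The last average equals the squared error of the mean model plus the dispersion of the local models, so (1) is already the required one-step estimate.

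The contraction property is classical, and Malinovsky et al. (2020) studied federated learning through averages of contractions. Our contribution is to apply this view at every local step, while the clients are at different points. Appendix B discusses earlier work in more detail. The paper provides:

- **A short, complete proof.** Inequality (1), a triangle inequality, and a telescoping sum give the theorem. No optimization lemma is imported, and the contraction property is proved from the definitions.
- **The full bound with smaller constants.** The heterogeneity term $6L\Gamma$ never appears, the drift and dispersion terms are at least halved, and the initial error decays as $1/T^2$.

## 2 PRELIMINARIES

### 2.1 Federated Learning

There are $N$ clients with differentiable objectives $F_i:\mathbb R^d\to\mathbb R$. Each is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. That is, for all $x,z$,

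$$
\frac\mu2\|z-x\|^2\le F_i(z)-F_i(x)-\langle\nabla F_i(x),z-x\rangle\le\frac L2\|z-x\|^2. \tag{2}
$$

The global objective $F=\frac1N\sum_iF_i$ has minimizer $w^\star$ and minimum $F^\star$. We write $F_i^\star=\min F_i$, $\kappa=L/\mu$, and $\Gamma=F^\star-\frac1N\sum_iF_i^\star$. Since $F_i(w^\star)\ge F_i^\star$, we have $\Gamma\ge0$.

### 2.2 Proxy Model Distribution

In round $r$, the server holds a clean model $w_r$ and gives client $i$ the proxy $w_r+\delta_{r,i}$. A bar denotes an average over clients, as in $\bar\delta_r=\frac1N\sum_i\delta_{r,i}$. As in CloakFL, training starts from a given $w_0$ with $\delta_{0,i}=0$. Remark C.3 also covers a perturbed start.

## 3 THEORETICAL ANALYSIS

### 3.1 Problem Formulation

Every client takes $E$ local steps in every round. For $e=0,\dots,E-1$,

$$
w_{r,i}^{(0)}=w_r+\delta_{r,i},\qquad
w_{r,i}^{(e+1)}=w_{r,i}^{(e)}-\eta_{r,e}\,g_{r,i}^{(e)},\qquad
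w_{r+1}=\bar w_r^{(E)}. \tag{3}
$$

Here $g_{r,i}^{(e)}$ is a stochastic gradient computed on a fresh mini-batch. Given the past, these gradients are independent across clients and have means $\nabla F_i(w_{r,i}^{(e)})$. This is the usual sampling model, on which Lemmas F.1 and F.2 of the CloakFL paper also rely. Let $\mathcal F_r$ be the $\sigma$-field of everything that precedes the perturbations of round $r$.

### 3.2 Convergence Result

The five assumptions below are those of the CloakFL paper, with the same numbering. Each holds for all applicable $r$, $e$, and $i$.

**Assumption 3.1** (Gradient variance). $\mathbb E\|g_{r,i}^{(e)}-\nabla F_i(w_{r,i}^{(e)})\|^2\le\sigma_i^2$.

**Assumption 3.2** (Gradient second moment). $\mathbb E\|g_{r,i}^{(e)}\|^2\le G^2$.

**Assumption 3.3** (Unbiased average perturbation). $\mathbb E[\bar\delta_r\mid\mathcal F_r]=0$.

**Assumption 3.4** (Size of the average perturbation). $\mathbb E\|\bar\delta_r\|^2\le\eta_{r,0}^2\varepsilon_{\mathrm{agg}}^2$.

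**Assumption 3.5** (Perturbation dispersion). $\frac1N\sum_i\mathbb E\|\delta_{r,i}-\bar\delta_r\|^2\le\eta_{r,0}^2D^2$.

**Theorem 3.1.** *Let $\gamma=\max\{8\kappa,E\}$ and $\eta_{r,e}=\frac{2}{\mu(\gamma+rE+e)}$. Under Assumptions 3.1–3.5, for every $T\ge0$,*

$$
\mathbb E\big[F(\bar w_T^{(0)})\big]-F^\star\le\frac{2\kappa}{\gamma+TE}\left(\frac{B+C}{\mu}+\frac{\mu\gamma}{4}\|w_0-w^\star\|^2\right), \tag{4}
$$

*where*

$$
B=\frac1{N^2}\sum_i\sigma_i^2+6L\Gamma+8(E-1)^2G^2,\qquad C=8(E-1)^2G^2+16D^2+\varepsilon_{\mathrm{agg}}^2.
$$

*More precisely, with $M=\frac1{N^2}\sum_i\sigma_i^2+\varepsilon_{\mathrm{agg}}^2+4\big(D+(E-1)G\big)^2$,*

$$
\mathbb E\|\bar w_T^{(0)}-w^\star\|^2\le\frac{4M}{\mu^2(\gamma+TE)}+\frac{\gamma^2\|w_0-w^\star\|^2}{(\gamma+TE)^2}. \tag{5}
$$

Inequality (4) is exactly the conclusion of the CloakFL theorem. Appendix C proves (5) and deduces (4).

### 3.3 Comparison with Earlier Proofs

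Let $\Delta$ be the mean squared error of the average model and $V$ the mean squared dispersion of the local models around it. Apart from gradient noise, Lemma 1 of Li et al. (2020) bounds the next error by

$$
(1-\eta\mu)\Delta+2V+6L\eta^2\Gamma. \tag{6}
$$

Its proof has six stages:

1. Expand the square and split the cross term at each local model.
2. Bound the two parts by Young's inequality and strong convexity.
3. Bound the squared gradients by $2L(F_i-F_i^\star)$.
4. Regroup the function values around $F^\star$, which introduces $\Gamma$.
5. Move the function values to the average model, using convexity and repeating both Young's inequality and the gradient bound.
6. Check the signs of the remaining coefficients using $\eta\le1/(4L)$.

Inequality (1) replaces all six and gives

$$
(1-\eta\mu)^2(\Delta+V), \tag{7}
$$

which is no larger than (6) in any term. Its only analytic input is Lemma C.1, a statement about one function that is proved in one display. Client heterogeneity needs no estimate in this step, because the vectors $\nabla F_i(w^\star)$ cancel before any inequality is applied.

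Another familiar short argument contracts the gradient step of the *global* objective and treats the local gradient mismatch as an error. Young's inequality then gives $(1-\eta\mu)\Delta+\eta L\kappa V$. With the prescribed step sizes, the coefficient of $V$ can be as large as $\kappa/4$. That argument therefore does not directly give (4), whose constants correspond to the coefficient $2$.

## 4 CONCLUSION

The CloakFL bound follows from comparing each client's gradient step with the same step taken at the global minimizer. This removes the function-value analysis that made up most of the earlier proof. The perturbations enter in two places: their average is an orthogonal noise term, and their dispersion is the starting value of the client drift.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## A DISCUSSIONS & LIMITATIONS

**The sampling model.** The CloakFL paper leaves independence across clients implicit, but (4) can fail without it. Take $E=1$, $F_i(x)=x^2/2$, $w_0=0$, and no perturbations, and give all clients the same random $\pm1$ gradient noise. The error after one round is positive and independent of $N$. The right side of (4), however, tends to zero as $N\to\infty$ and $D,\varepsilon_{\mathrm{agg}}\to0$.

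**Scope.** Like the original theorem, ours concerns scheme (3) under Assumptions 3.1–3.5. We do not claim that the layer-wise rescaled perturbations in the CloakFL experiments satisfy these assumptions.

**Sharpness.** We do not claim that (5) is optimal. For unperturbed FedAvg with different step sizes, Qu et al. (2023) already obtain a bound without $\Gamma$, and their drift term decays as $1/T^2$.

## B RELATED WORK

### B.1 Function-Value Analyses of FedAvg

Tracking the average of the local models, and bounding their dispersion through $G$, are ideas we take from Stich (2019) and Li et al. (2020). Wang et al. (2021, Section 6.1) give a streamlined function-value analysis of unperturbed FedAvg in the convex case. Wei & Shen (2021) extend the bound of Li et al. to client-specific downlink noise, a setting close to (3), and retain the term $6L\Gamma$.

The perturbation assumptions and the orthogonality of $\bar\delta_r$ come from the CloakFL paper. Our Lemma C.2 is its Lemma F.3, reproved with the triangle inequality. Solving an SGD recursion by weighted telescoping is standard (Lacoste-Julien et al., 2012; Stich, 2019).

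### B.2 Contraction Arguments

The closest precedent for (1) is the work of Malinovsky et al. (2020). They describe the solution as a fixed point of an average of local operators, and use the fact that an average of contractions is a contraction. Their linear convergence result for periodic averaging applies this fact to a whole deterministic round with a constant step size. The round map generally has a different fixed point, whose distance from $w^\star$ they bound separately. Applying the argument to single steps lets us work with $w^\star$ throughout, even with noise and varying step sizes.

Contraction of gradient steps is also used to control client drift (Karimireddy et al., 2020; Woodworth et al., 2020). Bhattacharyya & Kalaimani (2026) give a recent deterministic example of the global-objective argument described in Section 3.3. We are not aware of an earlier proof of (4), or of the bound of Li et al., through (1).

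## C PROOF OF THEOREM 3.1

### C.1 Additional Notation

Index the local steps by $t=rE+e$ with $0\le e<E$. Write $\eta_t=\frac2{\mu(\gamma+t)}$, $x_{t,i}=w_{r,i}^{(e)}$, and $g_{t,i}=g_{r,i}^{(e)}$. The gradient noise is $\zeta_{t,i}=g_{t,i}-\nabla F_i(x_{t,i})$. All these vectors are square integrable, by (3) and the assumptions. Define

$$
\Delta_t=\mathbb E\|\bar x_t-w^\star\|^2,\qquad V_t=\frac1N\sum_i\mathbb E\|x_{t,i}-\bar x_t\|^2.
$$

Because the deviations $x_{t,i}-\bar x_t$ sum to zero, every random vector $y$ satisfies

$$
\frac1N\sum_i\mathbb E\|x_{t,i}-y\|^2=\mathbb E\|\bar x_t-y\|^2+V_t. \tag{8}
$$

### C.2 Key Lemmas

The first lemma is a textbook fact (cf. Nesterov, 2004, Theorem 2.1.5). We include its proof so that the argument rests on (2) alone.

**Lemma C.1** (Contraction). *If $0<\eta<1/L$, then $P_i(x)=x-\eta\nabla F_i(x)$ is Lipschitz with constant $q=1-\eta\mu$.*

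*Proof.* The map $P_i$ is the gradient of $\phi=\frac12\|\cdot\|^2-\eta F_i$. By (2), the remainder $R(z,x)=\phi(z)-\phi(x)-\langle P_i(x),z-x\rangle$ lies between $0$ and $\frac q2\|z-x\|^2$. Put $u=P_i(x)-P_i(y)$ and $z=x-u/q$, noting that $q>0$. Then

$$
0\le R(z,y)=R(z,x)+R(x,y)+\langle u,z-x\rangle\le\frac{\|u\|^2}{2q}+\frac q2\|x-y\|^2-\frac{\|u\|^2}{q}.
$$

Hence $\|u\|\le q\|x-y\|$. □

**Lemma C.2** (Dispersion). *For every $t$, $\sqrt{V_t}\le2\eta_t\big(D+(E-1)G\big)$.*

*Proof.* By (3),

$$
x_{t,i}-\bar x_{rE}=(\delta_{r,i}-\bar\delta_r)-\sum_{s=rE}^{t-1}\eta_sg_{s,i}.
$$

Measure both sides in the norm $\big(\frac1N\sum_i\mathbb E\|\cdot\|^2\big)^{1/2}$. By (8), the left side has norm at least $\sqrt{V_t}$. By the triangle inequality and Assumptions 3.2 and 3.5, the right side has norm at most $\eta_{rE}(D+eG)$. Finally, $\eta_{rE}\le2\eta_t$ because $e\le E-1<\gamma$. □

### C.3 One-step Recursion and Telescoping

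Fix $t=rE+e$ and define $P_i$ with step size $\eta_t\le1/(4L)$. Let $b_t=\bar\delta_{r+1}$ if $e=E-1$, and $b_t=0$ otherwise. Averaging (3) and using $\sum_i\nabla F_i(w^\star)=0$ gives

$$
\bar x_{t+1}-w^\star=\frac1N\sum_i\big(P_i(x_{t,i})-P_i(w^\star)\big)-\eta_t\bar\zeta_t+b_t. \tag{9}
$$

The second and third terms each have mean zero given the terms before them, by unbiased sampling and Assumption 3.3 respectively. The three second moments therefore add, and they are bounded as follows.

- The first is at most $(1-\mu\eta_t)^2(\Delta_t+V_t)$, by Jensen's inequality, Lemma C.1, and (8).
- The second is at most $\eta_t^2\sum_i\sigma_i^2/N^2$, by conditional independence and Assumption 3.1.
- The third is at most $\eta_t^2\varepsilon_{\mathrm{agg}}^2$, by Assumption 3.4 and $\eta_{t+1}\le\eta_t$.

Adding these bounds and applying Lemma C.2 gives

$$
\Delta_{t+1}\le(1-\mu\eta_t)^2\Delta_t+\eta_t^2M.
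$$

Since $0\le1-\mu\eta_t\le\frac{\gamma+t-1}{\gamma+t}$, it follows that

$$
(\gamma+t)^2\Delta_{t+1}\le(\gamma+t-1)^2\Delta_t+\frac{4M}{\mu^2}.
$$

Sum over $0\le t<TE$ and set $n=\gamma+TE$:

$$
(n-1)^2\Delta_{TE}\le(\gamma-1)^2\Delta_0+\frac{4M}{\mu^2}\,TE. \tag{10}
$$

Here $\Delta_0=\|w_0-w^\star\|^2$ and $\bar x_{TE}=\bar w_T^{(0)}$. Dividing by $(n-1)^2$ proves (5), because

$$
\frac{\gamma-1}{n-1}\le\frac\gamma n,\qquad \frac{TE}{(n-1)^2}\le\frac{n-2}{(n-1)^2}\le\frac1n.
$$

To obtain (4), note that $M\le B+C$, since $\Gamma\ge0$ and $4(D+(E-1)G)^2\le8D^2+8(E-1)^2G^2$. Smoothness of $F$ at $w^\star$, together with (5) and $\gamma\le n$, gives

$$
\mathbb E\big[F(\bar w_T^{(0)})\big]-F^\star\le\frac L2\Delta_{TE}\le\frac{2\kappa}{n}\left(\frac{B+C}{\mu}+\frac{\mu\gamma}{4}\|w_0-w^\star\|^2\right).
$$

This proves Theorem 3.1. □

**Remark C.3** (Clean model and perturbed start). Both bounds also hold for the clean model $w_T$, since Assumption 3.3 gives $\mathbb E\|w_T-w^\star\|^2=\Delta_{TE}-\mathbb E\|\bar\delta_T\|^2$.

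They also remain valid if round $0$ is perturbed subject to Assumptions 3.3–3.5. In that case $\Delta_0\le\|w_0-w^\star\|^2+\eta_0^2M$, so (10) holds with $\|w_0-w^\star\|^2$ in place of $\Delta_0$ and $TE+1$ in place of the final factor $TE$. Since $TE+1\le n-2$, the rest of the proof is unchanged.
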